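\documentclass{article}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent{\bf Proof: }}{\hfill$\diamond$\par\medskip}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Ds}{\mathcal{D}}
\newcommand{\Ms}{\mathcal{M}}

\begin{document}

\title{Safe Circulation of Two Robots on the Y-Graph:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ghrist and Koditschek proved that two robots on a Y-shaped track can be
steered, by one piecewise-smooth vector field, from every collision-free
state toward a single periodic pattern that uses all ordered pairs of
distinct edges. We give a simpler proof. When the track is drawn
symmetrically in the plane, the direction from one robot to the other is a
global angular coordinate. It identifies the configuration space with a
punctured disc carrying six fins, and it yields a field whose entire semiflow
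is given by one formula. We also reprove their theorem that limit cycles
confined to the disc trace monotone words, without using the Jordan Curve
Theorem.
\end{abstract}

\section{Introduction}

A schedule tells robots what to do when everything goes as planned. A vector
field on their configuration space tells them what to do in every state, and
so it can recover from a disturbance. For robots confined to a graph the
configuration space is branched, and the usual theorems on differential
equations do not apply at the branches. A field designed cell by cell must
first be shown to have well-defined orbits before one can ask where they go.

This paper shows that in the basic example both questions can be settled at
once, by writing the orbits down.

\subsection{Setting: Two AGVs at a Junction}

Ghrist and Koditschek \cite{GK} study two automated guided vehicles (AGVs) on
the Y-graph. They prove three theorems, which we number as in the arXiv
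version of their paper. Theorem~\ref{thm_space} identifies the configuration
space as a punctured disc with six fins. Theorem~\ref{thm_flow}, which we take
as the main result, gives a collision-free flow with a globally attracting
limit cycle. Theorem~\ref{thm_words} restricts the order in which a limit
cycle in the disc can visit the docking stations.

Their proof of Theorem~\ref{thm_space} follows the edge identifications of six
squares and invokes the classification of 1-manifolds. Variants appear in
\cite[Lemma~1.1]{G}, using the Euler characteristic, and in
\cite[Example~1]{AG}. For Theorem~\ref{thm_flow} they define a field in six
cases, check that its orbits continue across the seams using two gluing
lemmas, and then differentiate a Lyapunov function along it. For
Theorem~\ref{thm_words} they perturb the cycle to have finitely many boundary
contacts and induct on their number, using the Jordan Curve Theorem. We know
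of no other proofs of the last two theorems.

\subsection{Contributions of This Paper}

After fixing notation in \S\ref{sec_notation}, we introduce in \S\ref{sec_Y}
three coordinates, each given by one formula on the whole configuration space.
They provide the homeomorphism of Theorem~\ref{thm_space} directly. In these
coordinates we write a field that can be integrated by inspection, and every
assertion of Theorem~\ref{thm_flow} is read from the solution. No
classification theorem, gluing lemma for flows, or existence theorem for
differential equations is needed. In \S\ref{sec_words} we obtain
Theorem~\ref{thm_words} from the angle sum of a triangle.
Appendix~\ref{sec_app}, on which no proof depends, translates our field into
vehicle velocities.

Several ingredients are borrowed. Our field differs from that of \cite{GK},
but it has the same limit cycle and the same plan: leave the fins, rotate, and
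move outward. Our radial coordinate is one minus their Lyapunov function. A
splitting into a radial and a circulating factor is remarked on in
\cite[\S5]{GK}, and for the space itself in \cite[\S1.2]{G}. In
\cite[\S4.3]{GK}, planar fields are carried to the disc by a polar chart
defined wedge by wedge. Our angle is the classical Gauss map. Its degree on
the Y-graph is the triodic Wu number \cite[\S6]{ABMNS}, and Knudsen
\cite[proof of Proposition~5.3]{K} observes that it is bijective on the
boundary cycle of the disc. The step taken here is to use this angle as a
coordinate on the entire space, fins included, so that the semiflow has a
closed form. The argument of \S\ref{sec_words} combines Hopf's continuous
chord angle \cite{H} with the cyclic Wu number \cite[\S6]{ABMNS}. No result
from any of these papers is assumed.

\section{Notation and Background}
\label{sec_notation}

\subsection{The Configuration Space}

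Draw the Y-graph $\Upsilon$ in the complex plane with center $0$, ends
$v_k=e^{-2\pi i(k-1)/3}$, and unit edges $e_k=[0,v_k]$, for $k=1,2,3$. The
configuration space of two labeled AGVs is
\[
 \Cs := (\Upsilon\times\Upsilon)-\Delta,
 \qquad \Delta:=\{(x,y):x=y\}.
\]
It is covered by twelve {\em cells}, each closed in $\Cs$. Six are the
{\em squares} $\Ds_{jk}:=(e_j\times e_k)-\Delta$ with $j\neq k$, whose union
we call $\Ds$. The other six are the {\em fins}: the two components of
$(e_k\times e_k)-\Delta$, for each $k$. On every cell,
\[
 a:=|x| \quad\mbox{and}\quad b:=|y|
\]
serve as coordinates.

\subsection{Vector Fields and Semiflows}

A vector field $X$ is {\em piecewise smooth} if the cells can be cut into
finitely many polygonal pieces, on each of which $X$ is the restriction of a
smooth field in the coordinates $(a,b)$. Jumps between pieces are allowed; the
field of \cite{GK} has them along $a=b$. An {\em orbit} is a continuous,
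piecewise-smooth path whose right-hand velocity is always $X$. The field
{\em generates a semiflow} if each point starts a unique orbit, defined for
all $t\geq0$ and jointly continuous in the point and in $t$.

The diagonal is {\em repelling} if it has arbitrarily small neighborhoods that
every orbit eventually leaves and no orbit enters. A periodic orbit is
{\em globally attracting} if it has arbitrarily small forward-invariant
neighborhoods and every orbit converges to it.

\section{The Y-Graph}
\label{sec_Y}

\subsection{Global Coordinates}

For $(x,y)\in\Cs$, define
\begin{equation}\label{eq_coords}
 h:=\mbox{length of }[0,x]\cap[0,y],\qquad
 r:=\max\{a,b\}-h,\qquad
 \theta:=\arg(x-y),
\end{equation}
with $\theta$ taken modulo $2\pi$. On a square, $h=0$ and $r=\max\{a,b\}$. On
a fin, $h=\min\{a,b\}$ and $r=|a-b|$. All three functions are therefore
continuous, and $\Ds=\{h=0\}$. The distance between the AGVs along $\Upsilon$
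lies between $r$ and $2r$, so the sets $\Delta\cup\{r<\epsilon\}$ form a basis
of neighborhoods of $\Delta$.

\subsection{The Topology}

\begin{figure}[htb]
\begin{center}
\begin{tikzpicture}[scale=1.25,font=\small]
 \begin{scope}[xshift=-4.2cm]
  \foreach \ang/\lab in {0/1,-120/2,120/3}
   {\draw (0,0)--(\ang:1); \node at (\ang:1.25) {$v_{\lab}$};}
  \fill (0:0.75) circle (1.3pt) node[above] {$x$};
  \fill (-120:0.55) circle (1.3pt) node[left] {$y$};
  \draw[->,thick,shorten >=2pt] (-120:0.55)--(0:0.75);
 \end{scope}
 \foreach \ang/\lab in {0/12,60/32,120/31,180/21,240/23,300/13}
  {\draw (0,0)--(\ang:1)--({\ang+30}:1.732)--({\ang+60}:1);
   \node at ({\ang+30}:0.9) {$\Ds_{\lab}$};}
 \foreach \ang/\lab in {0/1,120/3,240/2}
  {\node at (\ang:1.35) {$v_{\lab}$};
   \node at ({\ang+180}:1.4) {$-v_{\lab}$};}
 \draw[fill=white] (0,0) circle (1.6pt);
\end{tikzpicture}
\end{center}
\caption{[left] The vector $x-y$. [right] Its values on the six squares fill
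six rhombi around the origin.}
\label{fig_star}
\end{figure}

\begin{thm}\label{thm_space}
The map $F(x,y):=(re^{i\theta},h)$ is a homeomorphism from $\Cs$ onto
\[
 \Ms:=\left\{(re^{i\theta},h) \;:\; r>0,\ h\geq0,\ r+h\leq1,\
 h=0\mbox{ unless }\theta\in\tfrac{\pi}{3}\mathbb{Z}\right\},
\]
a punctured disc with a triangle standing on each of six radii.
\end{thm}

\begin{pf}
In counterclockwise order, the sixth roots of unity are
\[
 v_1,\ -v_2,\ v_3,\ -v_1,\ v_2,\ -v_3 ,
\]
so the pairs of neighbors are exactly the pairs $\{v_j,-v_k\}$ with $j\neq k$
(Figure~\ref{fig_star}).

On the square $\Ds_{jk}$ we have $x-y=a\,v_j+b\,(-v_k)$. As the ratio $a:b$
runs from $1:0$ to $0:1$, the direction $e^{i\theta}$ turns strictly
monotonically from $v_j$ to its neighbor $-v_k$. This ratio and
$r=\max\{a,b\}\in(0,1]$ are independent coordinates on the square. Hence $F$
maps $\Ds_{jk}$ homeomorphically onto the sector of the punctured disc between
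$v_j$ and $-v_k$.

On the two fins of $e_k$ we have $e^{i\theta}=v_k$ and $e^{i\theta}=-v_k$
respectively, and the AGVs are at distances $h$ and $h+r$ from the center.
Hence $F$ maps these fins homeomorphically onto the triangles over the radii
to $v_k$ and $-v_k$.

The sectors and triangles are closed in $\Ms$, cover it, and overlap only
along the six radii. There the twelve inverses agree: the point $rv_k$ of the
disc always comes from $x=rv_k$, $y=0$, and the point $-rv_k$ from $x=0$,
$y=rv_k$. Together they form a continuous inverse of $F$.
\end{pf}

These coordinates are piecewise smooth. On a fin, $(r,h)$ is an invertible
linear function of $(a,b)$. On a square, $x-y=v_j(a+be^{\pm i\pi/3})$, so
along any path
\begin{equation}\label{eq_angle}
 \dot\theta=\pm\frac{\sqrt3}{2}\,\frac{a\dot b-b\dot a}{a^2+ab+b^2}.
\end{equation}
On the half-square $a\geq b$ we have $r=a>0$ and
$\partial\theta/\partial b\neq0$, so $(r,\theta)$ are smooth coordinates
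there. The half-square $b\geq a$ is symmetric.

\subsection{The Circulating Flow}

\begin{thm}\label{thm_flow}
The space $\Cs$ carries a piecewise-smooth vector field $X$ such that:
\begin{enumerate}
\item $X$ vanishes nowhere and generates a semiflow;
\item the diagonal $\Delta$ is repelling; and
\item $X$ has exactly one periodic orbit. It is globally attracting, and it
 passes through all six ordered pairs of distinct edges.
\end{enumerate}
\end{thm}

\begin{pf}
Identify $\Cs$ with $\Ms$ and define $X$ by
\begin{equation}\label{eq_field}
 \dot r=1-r,\qquad
 (\dot\theta,\dot h)=
 \begin{cases}(0,-1)&\mbox{if }h>0,\\ (1,0)&\mbox{if }h=0.\end{cases}
\end{equation}
This field is piecewise smooth and nowhere zero.

Along any orbit, $h$ falls at unit rate until it reaches zero and then stays
there, while $\theta$ is constant until that moment and then grows at unit
rate. So the only possible orbit from $(r_0,\theta_0,h_0)$ is
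\begin{equation}\label{eq_flow}
 r(t)=1-(1-r_0)e^{-t},\quad
 \theta(t)=\theta_0+(t-h_0)^+,\quad
 h(t)=(h_0-t)^+,
\end{equation}
where $s^+:=\max\{s,0\}$. This path stays in $\Ms$: we always have
$0<r\leq1$, and while $h>0$ the angle is fixed and $\dot r+\dot h=-r<0$. It
solves (\ref{eq_field}) for all $t\geq0$ and is continuous in
$(t,r_0,\theta_0,h_0)$. This proves the first assertion.

By (\ref{eq_flow}), $r(t)$ tends to $1$, and it is strictly increasing unless
$r_0=1$. For $0<\epsilon<1$, every orbit therefore leaves $\{r<\epsilon\}$ and
none enters it. This proves the second assertion.

For the same reason, every periodic orbit lies in $\{r=1\}$. Since
$h\leq1-r$, this set is the boundary circle $\partial\Ds$, and the sets
$\{r>1-\epsilon\}$ form a basis of its neighborhoods. Each of them is
forward-invariant and is reached by every orbit. On $\partial\Ds$ we have
$\dot\theta=1$, so the circle is a single periodic orbit. It crosses all six
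sectors, that is, all six squares $\Ds_{jk}$. This proves the third assertion.
\end{pf}

Formula (\ref{eq_flow}) also gives rates that are uniform in the initial
state. At time $t$ the AGVs are at least $1-e^{-t}$ apart. For $t\geq1$ their
positions are $r(t)$ times those of the periodic motion
$(1,\theta_0-h_0+t,0)$, so each is within $e^{-t}$ of its place in the
pattern. If one prefers to delete a whole neighborhood $\{r<\epsilon\}$ of the
diagonal, with $0<\epsilon<1$, the same field works on what remains.

\section{Patterns and Monotone Cycles}
\label{sec_words}

\subsection{The Grammar}

An AGV is {\em docked} when it is at an end $v_k$. Within $\Ds$, some AGV is
docked exactly on the circle $\partial\Ds$. The grammar of \cite{GK} divides
this circle into twelve {\em zones}: the six points at which both AGVs are
docked, and the six open arcs between them. The {\em word} of a periodic orbit
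in $\Ds$ lists the zones it visits in order of time, with consecutive visits
to one zone recorded once. The word is {\em monotone} if it follows the cyclic
order of the zones, in one of the two directions.

\subsection{The Order of Visits}

The following statement covers in particular the limit cycles of the monotone
vector fields of \cite{GK}, which lie in $\Ds$ by definition.

\begin{thm}\label{thm_words}
For any semiflow on $\Cs$, every periodic orbit contained in $\Ds$ has a
monotone word.
\end{thm}

\begin{pf}
By Theorem~\ref{thm_space}, the orbit is a curve $c(t)$ in the closed unit
disc. Let $T>0$ be its least period. If $c(s)=c(t)$ with $0\leq s<t<T$, then
flowing for time $T-s$ gives $c(0)=c(t-s)$, a contradiction. So $c(t)-c(s)$ is
nonzero on the convex strip $s<t<s+T$, and it has a continuous argument
$A(s,t)$ there.

Given times $t_1<t_2<t_3<t_1+T$, put $t_{k+3}:=t_k+T$ and $p_k:=c(t_k)$. For
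$k=1,2,3$, the number
\[
 \alpha_k:=A(t_k,t_{k+2})-A(t_k,t_{k+1})
 \quad\mbox{is an argument of}\quad
 \frac{p_{k+2}-p_k}{p_{k+1}-p_k}.
\]
The three quotients have product $-1$, so
$\sigma:=\alpha_1+\alpha_2+\alpha_3$ is an odd multiple of $\pi$. It is
continuous on the convex set of triples $(t_1,t_2,t_3)$, and is therefore
constant.

Now suppose that $p_1,p_2,p_3$ lie on the unit circle. Seen from $p_k$, the
rest of the disc lies in an open half-plane. Thus $A(t_k,\cdot)$ stays in an
open interval of length $\pi$, and $|\alpha_k|<\pi$. It follows that
$\alpha_k$ is the signed angle of the triangle $p_1p_2p_3$ at $p_k$. Hence
$\sigma=\pi$ if this triangle is oriented counterclockwise, and $\sigma=-\pi$
if it is oriented clockwise.

Since $\sigma$ is constant, all triples of boundary visits, taken in order of
time, have the same orientation. In other words, the orbit meets
$\partial\Ds$ in cyclic order. The zones are disjoint connected subsets of
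$\partial\Ds$, so the word is monotone.
\end{pf}

The argument allows infinitely many contacts with $\partial\Ds$, so the cycle
need not be perturbed.

\section{Future Directions}

We have treated only two AGVs on three edges, and have not revisited the
navigation functions, optimization results or hybrid controllers of \cite{GK}.
The coordinates (\ref{eq_coords}) may be convenient for those problems too.

Larger junctions need a further idea. At a vertex with four or more edges, at
least three squares meet along each branch line, so $\Ds$ no longer embeds in
the plane. It would be interesting to find equally simple coordinates in that
case, or for three AGVs on $\Upsilon$.

\appendix

\section{The Dynamics in Graph Coordinates}
\label{sec_app}

We record the field (\ref{eq_field}) where $a>b>0$; the case $b>a>0$ is
analogous. On a fin,
\[
 \dot a=b-a,\qquad \dot b=-1 .
\]
On the square $\Ds_{jk}$, Equation~(\ref{eq_angle}) gives
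\[
 \dot a=1-a,\qquad
 \dot b=\frac{b(1-a)}{a}\pm\frac{2}{\sqrt3}\,\frac{a^2+ab+b^2}{a},
\]
with the plus sign exactly when $k\equiv j+1\pmod 3$.

Appendix~A of \cite{GK} gives a sufficient condition for a semiflow along a
branch line, where one AGV is at the center and three cells meet. The other
AGV should have the same velocity in all three cells. The central AGV should
have the same speed in all three, directed outward in exactly one.
Theorem~\ref{thm_flow} does not ask for this condition, and $X$ does not
satisfy it. It can be arranged by a change of scale.

Put $R:=r+h=\max\{a,b\}\in(0,1]$ and $u:=h/R\in[0,1)$, and use the field
\[
 \dot R=1-R,\qquad
 (\dot\theta,\dot u)=
 \begin{cases}(0,-1)&\mbox{if }u>0,\\ (\sqrt3/2,\,0)&\mbox{if }u=0.\end{cases}
\]
Its orbits are given by (\ref{eq_flow}), with $(R,u)$ in place of $(r,h)$ and
angular speed $\sqrt3/2$. Along them $r=R(1-u)$ tends to $1$, and it is
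strictly increasing while $r<1$. The three assertions of
Theorem~\ref{thm_flow} follow as before. Along a branch line $b=0$ we have
$\dot a=1-a$ in all three cells. On the fin $b=Ru$, so $\dot b=-a$ at the
branch line. On the two squares, (\ref{eq_angle}) gives $\dot b=a$ and
$\dot b=-a$. The lines $a=0$ are analogous, so this field meets the condition.

\end{document}
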